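# Linear Tournaments are Robust Optimal Under Strategic Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Scholarships, jobs and positions in a ranking are scarce, so people who game a published decision rule also compete with one another. Tang, Ho and Liu (2021) asked which rule is best against a single agent when the decision maker knows only some of his actions. We answer this question for $n$ competing agents drawn from an unknown, heterogeneous population.

For every convex prize schedule, including a single prize or a divisible budget, we determine the best worst-case guarantee over all allocation rules. A *linear tournament* attains it: cap each agent's qualification, add independent zero-mean noise, reject zero scores and rank the rest. Without the noise, the guarantee can fall by an unbounded factor. When the known actions are costly and deterministic, the guarantee approaches the full-information optimum as $n$ grows, so competition makes robustness asymptotically free. For $k$ identical seats, a linear lottery is optimal up to a factor $1-1/(2\sqrt k)$ in the value of a seat.

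## 1 Introduction

A published decision rule invites people to change their features, and its designer rarely knows all the ways they can do so. Tang, Ho and Liu (2021) model this with the uncertainty of Carroll (2015). The decision maker knows a subset of the agent's actions and evaluates a rule by its worst case over all supersets. She makes no payments. Her only instrument is a bounded decision.

In many applications the bound is shared. Suppose a teacher awards one scholarship in a class of $n$ students. She knows that they can study, but not who has a tutor or a cheap gamble that sometimes produces a top mark. She could pick the best student, hold a lottery among those who pass, or use any other function of the $n$ records. An unknown action now has a second effect: it changes the return to studying for everyone else. Which rule should she publish?

**Our contribution.** We optimize over all rules that map the $n$ feature vectors to an allocation, possibly a random one.

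- For convex prize schedules, we give a formula for the optimal guarantee and construct a linear tournament that attains it (Theorem 1). The number of agents, the objective function on features and the finite set of known stochastic actions are arbitrary.
- For costly deterministic known actions, the guarantee equals the value of an explicit finite-dimensional program. Not knowing the action sets costs no more than adding the average prize to every known cost (Theorem 2 and Corollary 1).
- For $k$ identical seats, which are not a convex schedule, a linear lottery is nearly optimal (Theorem 3).

With one agent, the worst case is a linear program and a separating hyperplane finds the rule. With competition, it is an equilibrium problem that need not be convex for a general rule. We bound all rules by combining likelihood-ratio ranking with a fixed-point argument. We then turn the optimality condition of that bound into a martingale coupling, which supplies the noise.

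### 1.1 Related Work

Our starting point is Tang et al. (2021), who build on strategic classification and evaluation (Hardt et al., 2016; Kleinberg and Raghavan, 2019). Their model is our case $n=1$, apart from tie-breaking. Section 3.5 shows that their linearity theorem needs a correction. Rosenfeld and Rosenfeld (2024) study unknown manipulation costs without competition. Liu et al. (2022) and Emelianov et al. (2022) study competition with a specified technology. Braverman and Garg (2020) and Liu et al. (2022) show benefits of randomization in specified models.

Robust contracting with money yields linear contracts in many settings (Carroll, 2015; Dai and Toikka, 2022; Walton and Carroll, 2022). The closest multi-agent model is that of Kambhampati (2024), whose independent agents share an unknown action set. He shows that optimal contracts are nonaffine, and that with two agents and binary output they reward joint success. His principal minimizes wages and faces no capacity constraint. Ours allocates fixed prizes.

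With known technologies, Letina et al. (2023), Kirkegaard (2023) and Dubey and Sahi (2016) optimize the allocation rule of a contest. Caps, lotteries and likelihood-ratio scores all appear in that literature. Drugov and Ryvkin (2025) and Ryvkin and Wu (2026) study robustness to unknown noise and unknown costs. They fix the rank-order rule and choose the prizes. To our knowledge, the optimal allocation rule under unknown action sets has not been determined before.

Several ingredients are borrowed. Lemma 1 adapts Carroll's free-action argument. Least favorable distributions come from robust testing (Huber and Strassen, 1973), and monotone martingale kernels from Kellerer (1972). The feasibility constraints in Section 4 are those of Border (1991). Our use of majorization and of a convex price function is related to Kleiner et al. (2021) and Dworczak and Martini (2019).

## 2 A Model of Robust Decision-making with Competing Agents

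Features lie in a Borel set $\mathcal X\subseteq\mathbb R^d$. The *qualification* $h:\mathcal X\to\mathbb R_+$ is bounded and measurable. It attains its minimum at some $x_0$, and we normalize $h(x_0)=0$.

**Action sets.** An action is a pair $(F,c)\in\Delta(\mathcal X)\times\mathbb R_+$: a feature distribution and its cost. The decision maker knows a finite nonempty set $\mathcal A_d=\{(F_a,c_a):a\in A\}$ of actions available to everyone. A *population* is a finitely supported distribution over finite action sets containing $\mathcal A_d$. She does not know the population. For $w\in\Delta(A)$, write $F_w=\sum_a w_aF_a$ and $c_w=\sum_a w_ac_a$.

**Decision rules.** There are $n$ agents and prizes $v_1\ge\dots\ge v_n\ge0$, with $v_1>0$. A *rule* is a measurable map $f:\mathcal X^n\to\mathbb R_+^n$ satisfying

$$\sum_{i\in I}f_i(x_1,\dots,x_n)\le v_1+\dots+v_{|I|}\qquad\text{for all }I\subseteq\{1,\dots,n\}.\tag{1}$$

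Here $f_i$ is agent $i$'s expected prize. This covers every random assignment of at most one prize per agent, including assignments that withhold prizes.

The prizes are *convex* if $v_j-v_{j+1}$ is nonincreasing in $j$. Examples are a single prize or divisible budget $(1,0,\dots,0)$, a linear grading curve, and position weights such as $2^{-j}$ or $1/\log(1+j)$. Every schedule with $n\le2$ is convex.

**Definition 1 (Linear tournament).** A *score rule* draws a score $S_i\in[0,\infty]$ for each agent independently, from a distribution depending only on $x_i$. Agents with score zero get nothing. The others get $v_1,v_2,\dots$ in decreasing order of score, with ties broken uniformly.

A score rule is a *linear tournament* if, for some cap $t>0$, the law of $S_i$ is a stochastically increasing function of $\min\{h(x_i),t\}$ and

$$\mathbb E[S_i\mid x_i]=\min\{h(x_i),t\}.$$

It is a *linear lottery* if, in addition, $S_i\in\{0,t\}$.

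When $h$ is linear, the score is a clipped linear model plus zero-mean noise.

**Robustness.** The decision maker publishes $f$ and the members of the population choose actions. Then $n$ members are drawn independently and evaluated, with independent feature realizations. Agents act before they are labeled, so we may average $f$ over relabelings and take it to be symmetric. Define

$$P_f(G,F)=\mathbb E_{x_1\sim G,\ x_2,\dots,x_n\sim F}[f_1(x_1,\dots,x_n)],\qquad J_f(G,F)=P_f(G,F)-P_f(F,F).$$

An *equilibrium* assigns a mixed action to each type. If $F$ is the resulting feature distribution, each type must use only actions $(G,c)$ that maximize $P_f(G,F)-c$ over its action set. Equivalently, it is a symmetric Bayes–Nash equilibrium with private i.i.d. action sets. One always exists, since the game is finite and symmetric.

As in Tang et al. (2021), the decision maker values the qualification that the rule induces:

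$$V_d(f)=\inf\{\mathbb E_F[h]: F\text{ arises in an equilibrium of some population}\}.$$

A rule is *robust optimal* if it maximizes $V_d$.

## 3 Main Results: Linear Tournaments are Robust Optimal

Define

$$\psi(u)=\mathbb E\big[v_{1+\mathrm{Bin}(n-1,u)}\big],\qquad T(u)=\int_0^u\psi=\frac1n\,\mathbb E\big[v_1+\dots+v_{\mathrm{Bin}(n,u)}\big].$$

Thus $\psi(u)$ is the expected prize of an agent whom each rival beats with probability $u$.

Let $\mathcal S$ be the set of nondecreasing functions $\sigma:(0,1)\to[0,1]$, and put

$$u_\sigma(q)=\int_0^q\sigma,\qquad \Phi(\sigma)=\int_0^1\psi(u_\sigma)\,dq-T(u_\sigma(1))=\int_0^1\psi(u_\sigma)(1-\sigma)\,dq.$$

Let $y_w$ be the nonincreasing quantile function of $h$ under $F_w$, and define

$$z(w)=\min\Big\{\int_0^1y_w\sigma\,dq:\ \sigma\in\mathcal S,\ \Phi(\sigma)\le c_w\Big\}.\tag{2}$$

The minimum exists because $\mathcal S$ is compact in $L^1$, $\Phi$ is continuous and $\Phi(1)=0$. For convex prizes, $\psi$ is convex and $T$ is concave, so (2) is a convex program.

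The function $\sigma$ describes a free imitation of $F_w$. An outcome at quantile $q$ from the top survives with probability $\sigma(q)$ and otherwise collapses to $x_0$. We will see that $\Phi(\sigma)$ bounds what any rule can offer an agent for switching from the imitation to $F_w$.

**Theorem 1.** *If the prizes are convex, then*

$$\max_fV_d(f)=V^*:=\max_{w\in\Delta(A)}z(w),$$

*and a linear tournament attains the maximum.*

We first remove the unknown population from the problem. We then bound every rule and construct a tournament that meets the bound.

### 3.1 Characterizing the worst-case utility

Call $F$ *sustainable* under $f$ if $J_f(F_a,F)\le c_a$ for all $a\in A$.

**Lemma 1.** *For any prizes, $V_d(f)$ is the infimum of $\mathbb E_F[h]$ over sustainable $F$.*

*Proof.* In an equilibrium, every type earns at least $P_f(F_a,F)-c_a$. Costs are nonnegative, so the average payoff is at most $P_f(F,F)$. Hence $F$ is sustainable. Conversely, if $F$ is sustainable and everyone has the action set $\mathcal A_d\cup\{(F,0)\}$, then playing $(F,0)$ is an equilibrium. □

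### 3.2 Bounding every decision rule

**Lemma 2.** *If the prizes are convex, every rule has a sustainable $F$ with $\mathbb E_F[h]\le\sup_wz(w)$.*

*Proof Sketch.* Let $D(G,F)=\sup_fJ_f(G,F)$. Ranking by the likelihood ratio $dG/dF$ attains this supremum. It follows that $D$ is convex in $F$, and that the imitation described by $\sigma$ has $D(F_w,F)\le\Phi(\sigma)$. So an imitation can deter any one mixture $w$. A fixed-point argument makes the deterred mixture a best known response to the imitation, which deters all known actions at once. The full proof is in Appendix B. □

### 3.3 Constructing a linear tournament

The score distribution comes from the gradient of $\Phi$. Given $w$, $\sigma$ and $\kappa>0$, define

$$s(q)=\kappa\Big[\psi(u_\sigma(1))-\int_q^1\psi'(u_\sigma(p))\,dp\Big],\qquad M(\tau)=\int_\tau^1(y_w-s)\,dq.\tag{3}$$

Let $\lambda_\sigma$ be the probability measure on $[0,1]$ whose distribution function equals $\sigma$ almost everywhere on $(0,1)$.

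**Lemma 3.** *For convex prizes, $\sigma$ minimizes $\int y_w\sigma+\kappa\Phi(\sigma)$ over $\mathcal S$ if and only if $\lambda_\sigma$ is concentrated on the minimizers of $M$.*

**Lemma 4.** *Suppose the prizes are convex and $z(w)>0$. There are a linear tournament $f$ and $\kappa>0$ such that*

$$\mathbb E_F[h]\ \ge\ z(w)+\kappa\big(c_w-J_f(F_w,F)\big)\qquad\text{for every }F\in\Delta(\mathcal X).\tag{4}$$

*Proof Sketch.* Take a solution of (2) and its multiplier $\kappa$. Set a suitable lower tail of $s$ to zero. By Lemma 3, the resulting distribution is a mean-preserving spread of $\min\{h,t\}$ under $F_w$, for a suitable $t$. A martingale coupling of the two distributions defines the score. The map $F\mapsto J_f(F_w,F)$ is convex, and the score is chosen so that a supporting affine function depends on $F$ only through $\mathbb E_F[S]$. This gives (4). Both lemmas are proved in Appendix C. □

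### 3.4 Wrapping up

*Proof of Theorem 1.* We first show that $z$ attains its supremum. Let $w^j\to w$ and let $\sigma$ solve (2) at $w$. Put $\epsilon_j=(1-c_{w^j}/c_w)_+$ if $c_w>0$, and $\epsilon_j=0$ otherwise. By convexity, $(1-\epsilon_j)\sigma+\epsilon_j$ is feasible at $w^j$. Since $\epsilon_j\to0$ and $y_{w^j}\to y_w$ in $L^1$, we get $\limsup_j z(w^j)\le z(w)$. So $z$ is upper semicontinuous and has a maximizer $w$.

Lemmas 1 and 2 give $V_d(f)\le V^*$ for every rule. If $V^*=0$, every rule is optimal. Otherwise, take the tournament of Lemma 4 at $w$. Every sustainable $F$ has $J_f(F_w,F)\le c_w$, so (4) gives $\mathbb E_F[h]\ge V^*$. □

**Remark 1.** With one known action $(F_1,c)$ and $c>0$, the value does not depend on equilibrium selection. Let $F^*$ be the optimal imitation and $F^\epsilon=(1-\epsilon)F^*+\epsilon F_1$. For $F=(1-\theta)F^\epsilon+\theta F_1$ with $\theta<1$, convexity of $D$ gives

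$$P_f(F_1,F)-P_f(F^\epsilon,F)=\frac{J_f(F_1,F)}{1-\theta}\le(1-\epsilon)c.$$

By continuity, the bound also holds at $\theta=1$. So if the only unknown action is $(F^\epsilon,0)$, playing it is the unique equilibrium under every rule.

### 3.5 Illustrating examples

**One student.** For $n=1$, the construction gives $f=\min\{h,t\}/\kappa$. This is a capped linear function of the qualification, and it need not be affine in the features.

The distinction matters. Take $\mathcal X=[0,1]$, $h(x)=x$, $v_1=1$ and the known action $(\delta_{1/2},1/4)$. The rule $\min\{1,2x\}$ guarantees $3/8$. An affine rule with values in $[0,1]$ has slope at most one, so the agent strictly prefers the free action $\delta_{1/4+\epsilon}$. Its guarantee is therefore at most $1/4$. The gap persists under favorable tie-breaking and after adding a constant to $h$. Hence Theorem 1 of Tang et al. (2021) does not hold as stated for bounded rules.

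**One scholarship.** Let $v=(1,0,\dots,0)$. Suppose there is one known action $(F_1,c)$, with $0<c<1$ and mean qualification $m>0$. Let $\pi\in(0,1)$ solve

$$(1-\pi)\,\frac{1-(1-\pi)^n}{n\pi}=c.$$

Then $\sigma\equiv\pi$ has $\Phi(\sigma)=c$, and $s(q)$ is proportional to $(1-\pi q)^{n-1}-(1-\pi)^n$. Scale $s$ to have mean $m$, and let $Q$ be uniform. If $s(Q)$ is a mean-preserving spread of $h$ under $F_1$, then $M\ge0=M(0)=M(1)$, and Lemma 3 gives $V^*=\pi m$. In that case the teacher adds noise until a studying student's score has the law of $s(Q)$. The randomness of studying costs her nothing.

**Why noise is needed.** In the same setting, let $F_1$ have finite support, and let $t$ be its largest qualification. Under the linear lottery with cap $t$, a sustainable pass rate $p$ satisfies $(m/t-p)T(p)/p\le c$. Jensen's inequality gives $T(p)/p\ge1/(1+(n-1)p)$. Also, the constant $\sigma=\min\{1,1/(nc)\}$ is feasible in (2). Hence

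$$\frac{m-tc}{1+(n-1)c}\le V^*\le\frac m{nc}.$$

As $n\to\infty$ and then $c\to0$, the guaranteed total qualification $nV^*$ is $(1+o(1))m/c$.

Now take any score rule with deterministic scores. If it rejects the whole support of $F_1$, its guarantee is zero. Otherwise, consider the highest-scoring support points. Let $\omega$ be their total mass, and let $x'$ be the least qualified of them. Against $F=(\xi/n)\delta_{x'}+(1-\xi/n)\delta_{x_0}$, studying wins with probability at most $\omega/\xi+(1-\xi/n)^{n-1}$. In the same limit, $F$ is sustainable with $\xi=(1+o(1))\omega/c$. The rule's total guarantee is thus at most

$$(1+o(1))\,\frac{\max_y\,y\Pr_{F_1}[h\ge y]}{c}.$$

If $h$ takes values in $\{1,\dots,K\}$ with $\Pr[h\ge j]=1/j$, the numerator is $1$ while $m\ge\ln K$. Deterministic scores therefore lose an unbounded factor, even with arbitrary pooling and cutoffs.

## 4 The Price of Robustness

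Suppose the known actions are *deterministic*, meaning that $h=y_a$ almost surely under $F_a$. Unknown actions remain arbitrary. For $\mu\in\mathbb R_+^A$ and $B\subseteq A$, write $\mu(B)=\sum_{a\in B}\mu_a$.

**Theorem 2.** *Suppose the prizes are convex with $v_1>v_2$, and the known actions are deterministic with positive costs. Then $V^*$ is the maximum of $\sum_a\mu_ay_a$ over $R\ge0$ and $\mu\ge0$ with $\mu(A)\le1$, subject to*

$$\sum_{a\in B}\mu_a(c_a+R)\le T(\mu(B))\qquad\text{for all }B\subseteq A,\tag{5}$$

$$\sum_{a\in A}\mu_a(c_a+R)\le R.\tag{6}$$

The proof is in Appendix D. It also recovers the optimal $w$, $\sigma$ and $s$ from the multipliers. The variable $R$ is the rent that agents obtain from unknown free actions.

As a benchmark, suppose the only actions are $\mathcal A_d$ and $(\delta_{x_0},0)$. Suppose also that the decision maker knows this and observes actions. An agent who takes $a$ must expect a prize of at least $c_a$. By (1), her utility is at most

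$$W(c)=\max\Big\{\sum_a\mu_ay_a:\ \mu\ge0,\ \mu(A)\le1,\ \sum_{a\in B}\mu_ac_a\le T(\mu(B))\ \ \forall B\subseteq A\Big\}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, with $\bar v=\frac1n\sum_jv_j$,*

$$W(c+\bar v\mathbf 1)\le V^*\le W(c).$$

*Fix the known actions and the positive prizes, and let $n\to\infty$ by appending zero prizes. If the schedule remains convex and some action has $y_a>0$ and $c_a<v_1$, then $V^*/W(c)\to1$.*

With one agent and one known action of cost $c<v_1$, this ratio is $1-c/v_1$, which can be arbitrarily small. Competition removes that loss.

## 5 Allocating Identical Seats

Now let $v_1=\dots=v_k=1$ and let the other prizes be zero. For $1<k<n$, this schedule is not convex. Define

$$\gamma=\frac{\mathbb E\min\{k,\mathrm{Bin}(n,k/n)\}}k\ \ge\ 1-\frac12\sqrt{\frac1k-\frac1n}.$$

The inequality holds because mean absolute deviation is at most standard deviation. The rules for seats worth $\gamma$ are exactly the maps $\gamma f$, where $f$ is a rule for seats worth one.

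**Theorem 3.** *For $k$ identical seats and any finite set of known actions,*

$$\sup_{g\text{ a linear lottery}}V_d(g)\ \ge\ \sup_fV_d(\gamma f).$$

So a school can pass each applicant with probability $\min\{h(x)/t,1\}$ and ration its seats uniformly among those who pass. No other admission rule helps more than raising the value of a seat by a factor $1+O(1/\sqrt k)$. The proof is in Appendix E.

## 6 Discussions and Future Work

Under competition, the object that should be linear is the expected score, as a function of qualification and up to a cap. For convex prizes, no comparison between agents is needed beyond ranking their independent scores.

Several questions remain. We do not determine the exact optimum for nonconvex prizes, or the complexity of maximizing $z(w)$ when known actions are stochastic. Our agents are independent draws from one population and send no messages. Correlation, individually labeled agents or menus may change the answer. Finally, our objective is the qualification of the whole population. Maximizing the qualification of the winners is a different problem.

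## A Facts about Score Rules

The polynomial $\psi$ is nonincreasing and positive on $[0,1)$, so $T$ is concave. Its first and second derivatives are nonnegative combinations of the first and second differences of $(v_j)$. For convex prizes, $\psi$ is therefore convex. In that case, either all prizes are equal and $\psi$ is constant, or $v_1>v_2$ and $\psi'<0$ on $[0,1)$.

In a score rule, break ties with independent uniform variables $U_i$. Let $\pi_F=\Pr_F[S>0]$. Let $b_F(S,U)$ be the probability that a rival drawn from $F$ has a lexicographically larger pair than $(S,U)$. The agents with positive scores share the top prizes, so $P_f(F,F)=T(\pi_F)$. Thus

$$J_f(G,F)=\mathbb E_G\big[\mathbf 1\{S>0\}\,\psi(b_F(S,U))\big]-T(\pi_F).\tag{7}$$

Both $b_F$ and $\pi_F$ are linear in $F$. For convex prizes, $J_f(G,\cdot)$ is therefore convex for every score rule.

For a linear lottery and any prizes, (7) becomes

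$$J_f(G,F)=(\pi_G-\pi_F)\,T(\pi_F)/\pi_F,\tag{8}$$

where $T(0)/0$ means $v_1$.

## B Proof for Lemma 2

**Step 1: likelihood-ratio ranking attains $D$.** Let $g$ and $p$ be the densities of $G$ and $F$ with respect to $G+F$. Put $L=g/p$, with $L=\infty$ where $p=0$. By symmetry,

$$nJ_f(G,F)=\int\sum_if_i\,\zeta_i\ d(G+F)^n,\qquad \zeta_i=(g(x_i)-p(x_i))\prod_{j\ne i}p(x_j).$$

Pointwise,

$$\sum_if_i\zeta_i\le\int_0^\infty\sum_{i:\zeta_i>\theta}f_i\,d\theta.$$

By (1), the left side is maximized by awarding prizes in decreasing order of $\zeta_i$ and giving nothing when $\zeta_i<0$.

Ranking by $L$ and rejecting $L<1$ attains this maximum, however ties are broken. There are three cases:

- If all $p(x_j)>0$, then $\zeta_i$ is a common positive multiple of $L(x_i)-1$.
- If only $p(x_i)$ vanishes, then $\zeta_i\ge0$, all other coefficients vanish, and $i$ ranks first.
- If two or more vanish, all coefficients are zero.

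Hence $D(G,F)$ is the supremum of $J_f(G,F)$ over score rules. By Appendix A, $D(G,\cdot)$ is convex. This step applies on any feature space.

**Step 2: the imitation.** Fix $w$ and $\sigma\in\mathcal S$. By the randomized quantile transform, there is a law $\tilde G$ of $(x,Q)$ under which $x\sim F_w$, $Q$ is uniform on $(0,1)$, and $h(x)=y_w(Q)$ almost surely. Define

$$\tilde F=\sigma(Q)\,\tilde G+(1-u_\sigma(1))\,\delta_{(x_0,1)},$$

and let $F$ be its marginal on $\mathcal X$. Then $F\le F_w+\delta_{x_0}$ and $\mathbb E_F[h]=\int y_w\sigma$.

The likelihood ratio of $\tilde G$ to $\tilde F$ is $1/\sigma(Q)\ge1$ for $Q<1$, and zero at the added atom. It is nonincreasing in $Q$. By Step 1, the rule with score $1-Q$ attains $D(\tilde G,\tilde F)$, and by (7) its gain is $\Phi(\sigma)$. Rules on $\mathcal X$ are also rules on the enlarged space, so

$$D(F_w,F)\le\Phi(\sigma).$$

**Step 3: the fixed point.** Let $\nu=\delta_{x_0}+\sum_aF_a$ and $\mathcal F=\{F\in\Delta(\mathcal X):F\le\nu\}$. Identify each $F\in\mathcal F$ with its density. Then $\mathcal F$ is a convex, weakly compact subset of $L^2(\nu)$.

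For every rule, $P_f$ is weakly continuous on $\mathcal F^2$. Indeed, $f_1$ is an $L^1(\nu^n)$-limit of finite sums of products of bounded one-variable functions. All densities are at most one, so $P_f$ is a uniform limit of weakly continuous functions. It follows that $D$ is lower semicontinuous on $\mathcal F^2$.

Fix a rule $f$, and define

$$\mathcal B(F)=\arg\max_{w\in\Delta(A)}\{J_f(F_w,F)-c_w\},$$

$$\mathcal C(w)=\{F\in\mathcal F:\ \mathbb E_F[h]\le\sup\nolimits_{w'}z(w'),\ \ D(F_w,F)\le c_w\}.$$

Both correspondences have closed graphs. The set $\mathcal B(F)$ is a face of the simplex. The set $\mathcal C(w)$ is convex by Step 1 and nonempty by Step 2.

A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values (Glicksberg, 1952). So there is a pair with $w\in\mathcal B(F)$ and $F\in\mathcal C(w)$. For this pair,

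$$\max_a\{J_f(F_a,F)-c_a\}=J_f(F_w,F)-c_w\le D(F_w,F)-c_w\le0.$$

Thus $F$ is sustainable and has the required mean. □

## C Proofs for Lemmas 3 and 4

*Proof of Lemma 3.* By Fubini's theorem, the derivative of $\kappa\Phi$ at $\sigma$ in direction $\delta$ is $-\int s\delta$. By convexity, $\sigma$ is optimal exactly when it minimizes $\hat\sigma\mapsto\int(y_w-s)\hat\sigma$ over $\mathcal S$. This integral equals $\int M\,d\lambda_{\hat\sigma}$, and $\lambda_{\hat\sigma}$ ranges over all probability measures on $[0,1]$. □

*Proof of Lemma 4.* Write $y=y_w$, $c=c_w$ and $z=z(w)$. Let $\sigma$ solve (2), and put $u=u_\sigma$.

**Step 1: a multiplier.** We claim that $\Phi(\sigma)=c$ and that $\sigma$ minimizes $\int y\sigma+\kappa\Phi(\sigma)$ for some $\kappa>0$.

If $c>0$, the constant function $1$ is strictly feasible, so a Lagrange multiplier $\kappa\ge0$ exists. It is positive, since otherwise $z=0$. Complementary slackness gives $\Phi(\sigma)=c$.

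For $c=0$, note that every $\hat\sigma\in\mathcal S$ satisfies

$$\Phi(\hat\sigma)\ge\int_0^1\psi(q)(1-\hat\sigma(q))\,dq\ge T(1)\int_0^1(1-\hat\sigma).$$

The first inequality uses $u_{\hat\sigma}(q)\le q$, and the second is Chebyshev's integral inequality. So $\sigma=1$, and $\kappa=\sup h/T(1)$ works.

**Step 2: the rejection region.** Define $s$ and $M$ by (3). The function $s$ is nonincreasing and positive on $[0,1)$. Let $M_*=\min M\le M(1)=0$, and let $\tau_1$ be the largest minimizer. By Lemma 3, $\sigma=1$ on $(\tau_1,1)$ and $\int(y-s)\sigma=M_*$.

We have $\int_{\tau_1}^1s=\int_{\tau_1}^1y-M_*\ge-M_*$. So there is $\rho\in[\tau_1,1]$ with $\int_\rho^1s=-M_*$. Put $\tilde s=s\,\mathbf 1_{(0,\rho)}$. Then

$$\int_\tau^1y\ge\int_\tau^1\tilde s\quad\text{for all }\tau,\qquad\qquad\int_0^1\tilde s\,\sigma=z.\tag{9}$$

For $\tau\le\rho$, the inequality says $M(\tau)\ge M_*$. For $\tau>\rho$, it is immediate. The equality follows from $\int\tilde s\sigma=\int s\sigma+M_*$. In particular, $\rho>0$.

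Since $u'=1$ on $(\rho,1)$, we also have

$$s(\rho)=\kappa\psi(u(\rho)),\qquad s'(q)=\kappa\psi'(u(q)),\qquad c=\int_0^\rho\psi(u)\,dq-T(u(\rho)).\tag{10}$$

**Step 3: the cap and the noise.** By (9), $0<\int\tilde s\le\int y$. Choose $t\in(0,\operatorname{ess\,sup}y]$ with $\int\min\{y,t\}=\int\tilde s$. We claim that

$$\int_0^\tau\min\{y,t\}\le\int_0^\tau\tilde s\qquad\text{for all }\tau.$$

Let $\tau_0$ be the measure of $\{y>t\}$. For $\tau\ge\tau_0$, the claim follows from (9) and the equality of the totals. On $[0,\tau_0]$, the left side is linear, the right side is concave, and the claim holds at both ends.

Let $\alpha$ be the law of $\min\{h,t\}$ under $F_w$, and let $\beta$ be the law of $\tilde s(Q)$ for uniform $Q$. The claim says that $\alpha$ precedes $\beta$ in convex order. We use the following result of Kellerer (1972); see Beiglböck et al. (2016, Theorem 3.2 and Lemma 3.3).

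> If $\alpha$ precedes $\beta$ in convex order on $\mathbb R$, there is a kernel $K$ carrying $\alpha$ to $\beta$ such that, on a set of full $\alpha$-measure, $K(r)$ has mean $r$ and is stochastically increasing in $r$. In particular, $K(r)$ and $K(r')$ are at Wasserstein-1 distance $|r-r'|$ on that set.

After discarding a null set, every $K(r)$ is supported in the compact set $Z=\{0\}\cup[s(\rho),s(0)]$. Extend $K$ by continuity to the support of $\alpha$, whose maximum is $t$. Set $K(0)=\delta_0$, which is automatic if $0$ is in that support. Interpolate linearly over the remaining gaps of $[0,t]$. These operations preserve the mean, the monotonicity and the support condition.

Drawing $S_i\sim K(\min\{h(x_i),t\})$ defines a linear tournament $f$. Under $F_w$, its score has the law of $\tilde s(Q)$.

**Step 4: the guarantee.** Fix any $F$. Put $\pi=\Pr_F[S>0]$ and $b(q)=\Pr_F[S>s(q)]$. If $\psi$ is not constant, $s$ is strictly decreasing, so $\Pr_F[S=s(q)]=0$ for all but countably many $q$. Then (7) gives

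$$J_f(F_w,F)=\int_0^\rho\psi(b(q))\,dq-T(\pi).$$

This formula holds trivially when $\psi$ is constant.

Since $S\in Z$, integrating its tail and using (10) gives

$$\mathbb E_F[S]=\kappa\Big[\psi(u(\rho))\,\pi-\int_0^\rho\psi'(u)\,b\,dq\Big].$$

Integrating the equality in (9) by parts gives

$$z=\kappa\Big[\psi(u(\rho))\,u(\rho)-\int_0^\rho\psi'(u)\,u\,dq\Big].$$

Finally, use the expression for $c$ in (10), the convexity of $\psi$ and the concavity of $T$:

$$J_f(F_w,F)-c\ \ge\ \int_0^\rho\psi'(u)(b-u)\,dq-\psi(u(\rho))\,(\pi-u(\rho))\ =\ \frac{z-\mathbb E_F[S]}\kappa.$$

Since $\mathbb E_F[S]=\mathbb E_F\min\{h,t\}\le\mathbb E_F[h]$, this proves (4). □

## D Proofs for Theorem 2 and Corollary 1

*Proof of Theorem 2.* The program has a maximizer, since its constraints are closed and $\mu\ne0$ forces $R\le v_1$.

**Upper bound.** Fix a rule $f$. For a distribution $\mu$ on $A$ together with an extra index $0$, let $F=\sum_a\mu_aF_a+\mu_0\delta_{x_0}$. Give index $a$ the payoff $P_f(F_a,F)-c_a$, and give index $0$ the payoff $R=P_f(F,F)$. By Kakutani's theorem, some $\mu$ is supported on indices of maximal payoff.

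If $\mu_0=0$, the average payoff is $R-\sum_a\mu_ac_a<R$, which is impossible. So $R$ is the maximal payoff. Hence $F$ is sustainable, and $P_f(F_a,F)=c_a+R$ whenever $\mu_a>0$.

The number of agents whose index lies in $B$ is $\mathrm{Bin}(n,\mu(B))$, so (1) gives (5). The inequality $\sum_a\mu_aP_f(F_a,F)\le P_f(F,F)$ gives (6). Thus $V_d(f)\le\sum_a\mu_ay_a$ for a feasible pair $(\mu,R)$.

**Lower bound.** We may assume that the program has positive value. Take an optimal pair $(\mu,R)$, delete the actions with $\mu_a=0$, and put $p_a=c_a+R$. By (6), $R>0$ and $\mu(A)<1$. So only (5) and (6) can bind.

The Fritz John conditions give nonnegative multipliers, not all zero: $\eta_0$ for the objective, $\eta_B$ for (5) with $B\ne\emptyset$, and $\eta$ for (6). They satisfy complementary slackness and

$$\eta_0y_a=\eta p_a+\sum_{B\ni a}\eta_B\big(p_a-\psi(\mu(B))\big),\qquad \eta=\sum_a\mu_a\Big(\eta+\sum_{B\ni a}\eta_B\Big).\tag{11}$$

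If $\eta=0$, the second equation makes every $\eta_B$ zero, and then the first makes $\eta_0$ zero. So we may take $\eta=1$, and (6) binds. Multiplying the first equation by $\mu_a$ and summing gives

$$\eta_0\sum_a\mu_ay_a=R+\sum_B\eta_B\big[T(\mu(B))-\mu(B)\psi(\mu(B))\big]>0.$$

Put $\kappa=1/\eta_0$.

Call $B$ *active* if $\eta_B>0$. Compare the equality in (5) at an active $B$ with the inequalities at $B\setminus\{a\}$ and $B\cup\{a\}$. Since $T$ is strictly concave, we get $p_a>\psi(\mu(B))$ for $a\in B$, and $p_a<\psi(\mu(B))$ for $a\notin B$. Therefore

$$y_a=\varphi(p_a),\qquad\text{where}\quad\varphi(p)=\kappa\Big[p+\sum_B\eta_B\big(p-\psi(\mu(B))\big)_+\Big].$$

Arrange intervals of lengths $\mu_a$ along $[0,\mu(A)]$ in decreasing order of $p_a$, and let $p(\xi)=p_a$ on the interval of $a$. Each active $B$ occupies $[0,\mu(B))$. Define

$$\ell(\xi)=1+\sum_B\eta_B\mathbf 1\{\xi<\mu(B)\},\qquad w_a=\mu_a\Big(1+\sum_{B\ni a}\eta_B\Big).$$

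By (11), $\sum_aw_a=\int_0^{\mu(A)}\ell=1$.

Let $u$ be the inverse of $\xi\mapsto\int_0^\xi\ell$, and put $\sigma=u'=1/\ell(u)\in\mathcal S$. Then $y_w=\varphi(p(u))$. The substitution $\xi=u(q)$ gives

$$\int y_w\sigma=\sum_a\mu_ay_a,\qquad s(q)=\varphi(\psi(u(q))),$$

$$\Phi(\sigma)=\sum_B\eta_BT(\mu(B))=\sum_a(w_a-\mu_a)p_a=(c_w+R)-R=c_w.$$

It remains to check the condition of Lemma 3. For almost every $\xi$, the numbers $\psi(\xi)$ and $p(\xi)$ lie on the same side of each kink of $\varphi$. Hence

$$M(\tau)-M(0)=\kappa\int_0^{u(\tau)}\ell(\xi)^2\big(\psi(\xi)-p(\xi)\big)\,d\xi.$$

Let $N(\xi)=T(\xi)-\int_0^\xi p$. It is nonnegative at the ends of the action intervals by (5), and inside them by concavity. It vanishes at $0$ and at $\mu(B)$ for each active $B$. These points cut $[0,\mu(A)]$ into intervals on which $\ell$ is constant. So $M(\tau)-M(0)$ is a positive multiple of $N(u(\tau))$.

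Thus $M$ is minimized at $\tau=0$ and wherever $u(\tau)=\mu(B)$ for an active $B$. These points carry all of $\lambda_\sigma$. Indeed, the step function $\sigma$ jumps only there, and $\lambda_\sigma$ has mass at $1$ only if $A$ itself is active.

By Lemma 3, $\sigma$ minimizes the Lagrangian. Since $\Phi(\sigma)=c_w$, it solves (2). Therefore $V^*\ge z(w)=\sum_a\mu_ay_a$. □

*Proof of Corollary 1.* Constraint (5) implies the constraints of $W(c)$, so $V^*\le W(c)$. If $\mu$ is feasible for $W(c+\bar v\mathbf 1)$, then $(\mu,\bar v)$ satisfies (5). It also satisfies (6), because $T(\mu(A))\le T(1)=\bar v$.

As $n\to\infty$, $nT(\xi/n)$ converges locally uniformly to

$$T_\infty(\xi)=\mathbb E\big[v_1+\dots+v_{\mathrm{Poisson}(\xi)}\big].$$

This function is strictly concave, with $T_\infty(0)=0$ and $T_\infty'(0)=v_1$.

Let $\mu^n$ attain $W(c)$. The vectors $n\mu^n$ are bounded, because $n\sum_a\mu^n_ac_a\le\sum_jv_j$. Consider any subsequence on which they converge to a vector $\chi$. Then $\sum_{a\in B}\chi_ac_a\le T_\infty(\chi(B))$ for all $B$.

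For $\epsilon\in(0,1)$, the vector $(1-\epsilon)\chi$ satisfies each of these inequalities strictly when $\chi(B)>0$. Since $\bar v\to0$, the vector $(1-\epsilon)\chi/n$ is feasible for $W(c+\bar v\mathbf 1)$ for large $n$.

Finally, $\sum_a\chi_ay_a>0$, because a small constant multiple of $1/n$ on an action with $c_a<v_1$ and $y_a>0$ is eventually feasible. Hence $\liminf V^*/W(c)\ge1-\epsilon$ along the subsequence. The subsequence and $\epsilon$ were arbitrary. □

## E Proof for Theorem 3

Put $\alpha=k/n$, so that $\gamma=T(\alpha)/\alpha$. Fix a rule $f$ and a number $z$ with $0<z<V_d(\gamma f)$. It suffices to find a linear lottery that guarantees $z$. Define

$$\Delta_a=\max_{0\le\beta\le\alpha/z}\big\{\mathbb E_{F_a}\min\{1,\beta h\}-\beta z\big\}.$$

**Step 1: some action has $\gamma\Delta_a>c_a$.** Suppose not. Fix $a$ and a maximizer $\beta$. The supergradients of $\mathbb E_{F_a}\min\{1,\beta h\}$ at $\beta$ are the numbers $\int h\,dG$, where $G$ consists of $F_a$ on $\{\beta h<1\}$ and a fraction of $F_a$ on $\{\beta h=1\}$.

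By optimality, we can choose such a measure $G_a$ so that $\int h\,dG_a-z$ is nonpositive if $\beta=0$, zero if $\beta$ is interior, and nonnegative if $\beta=\alpha/z$. Put $\ell_a=\max\{1,\int h\,dG_a/z\}$. In all three cases,

$$\Delta_a=1-G_a(\mathcal X)+\beta\Big(\int h\,dG_a-z\Big)=1-G_a(\mathcal X)+(\ell_a-1)\alpha.$$

Let $G_w$ and $\ell_w$ be the $w$-averages of these objects, and define

$$H_w=\frac{G_w}{\ell_w}+\Big(1-\frac{G_w(\mathcal X)}{\ell_w}\Big)\delta_{x_0}.$$

This distribution has mean qualification at most $z$, and it is continuous in $w$ in total variation.

We have $G_w\le F_w$ and $G_w\le\ell_wH_w$. By (1), $0\le f_1\le1$ and $P_f(H_w,H_w)\le\alpha$. Therefore

$$J_f(F_w,H_w)\le1-G_w(\mathcal X)+(\ell_w-1)P_f(H_w,H_w)\le\sum_aw_a\Delta_a\le c_w/\gamma.$$

Apply Kakutani's theorem to the correspondence $w\mapsto\arg\max_{w'}\{\gamma J_f(F_{w'},H_w)-c_{w'}\}$. At a fixed point the maximum is nonpositive, so $H_w$ is sustainable under $\gamma f$. This contradicts $V_d(\gamma f)>z$.

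**Step 2: the lottery.** Take $a$ with $\gamma\Delta_a>c_a$. Its maximizer $\beta$ is positive. Let $g$ be the linear lottery with cap $1/\beta$.

If $\mathbb E_F[h]\le z$, then $\pi_F\le\beta z\le\alpha$. Since $T(\pi)/\pi$ is nonincreasing, (8) gives

$$J_g(F_a,F)\ge\gamma\Delta_a>c_a.$$

So $F$ is not sustainable. By Lemma 1, $V_d(g)\ge z$. □
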